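# Expected minima and energy: a short proof of a theorem of Lovász

Claude

*Autonomous unpublished manuscript*

## Abstract

Let us minimize a random linear function over a nonempty recessive polyhedron in the nonnegative orthant. Suppose that the coefficients are nonnegative with a log-concave joint survival function, and that the non-zero entries of the vertices of the blocking polyhedron are at least 1. Lovász [11] proved that the expected minimum is then at least the energy of the polyhedron with respect to the expected coefficients.

We give a short elementary proof. The original argument rests on a harmonic mean inequality of Busemann type. We show that if each coefficient is scaled by its weak $L^2$ norm, then a linear inequality can take its place, and this inequality comes down to adding the lengths of intervals.

## 1 Introduction

Give the edges of a connected graph independent, exponentially distributed lengths, and regard the mean length of each edge as its resistance. By a theorem of Lyons, Pemantle and Peres [12], the effective resistance between two nodes is at most their expected distance. Lovász [11] extended this to dependent lengths with a log-concave joint survival function, and from flows to recessive polyhedra whose blocker has no vertex with an entry strictly between 0 and 1. His result is Theorem 1 below. Albin, Clemens, Fernando and Poggi-Corradini [1] later developed it in the language of modulus.

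Most of the work in [11] goes into the following inequality, valid for nonnegative variables with positive means and a log-concave joint survival function $S$:

$$\mathsf{E}(\min_i W_i)\ \ge\ \Big(\sum_i \frac1{\mathsf{E}(W_i)}\Big)^{-1}. \tag{1}$$

For two variables, Lovász approximates $S$ by a more regular function, parametrizes the axes by the integrals of $S$, differentiates, and applies two inequalities between means. He then uses induction. A duality theorem for energy leads from (1) to Theorem 1.

Inequality (1) is also a case of the convexity theorem of Busemann [5] and Ball [2], which has further proofs in [6, 7, 10]. The shortest that we know is due to Cordero-Erausquin, Fradelizi, Paouris and Pivovarov [6]. They substitute $r=1/t$ in the integral along a ray, check that $rS(x/r)^{-1/2}$ is jointly convex, and quote the Borell–Brascamp–Lieb inequality for a negative exponent, which carries the difficulty.

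The proof in this note uses neither (1) nor any quoted integral inequality. It rests on two observations. First, the Jacobian of the substitution can be absorbed into the function, because $(x_1+\dots+x_n)^2S(x)$ is still log-concave. If this function has the same supremum on every axis, then its level sets give a *linear* lower bound on an expected minimum, for all $n$ at once (Lemma 2). Second, the scaling that equalizes the suprema never has to be undone. We use the scale factors as the resistances, in place of the means, and the linear bounds add up exactly to the energy of a feasible point. No approximation, transport of measure, induction or inequality between means is needed.

Several ingredients are borrowed. The substitution is that of [6]. Equalizing suprema before comparing level sets is the classical device of Henstock and Macbeath [9] and Brascamp and Lieb [4]. The random packing of constraints in section 5 is essentially that of [11], and its weights come from the usual Lagrangian dual, as in [1]. Our contribution is the shortcut provided by the two observations above.

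## 2 Preliminaries: blockers and energy

Throughout, $K\subseteq\mathbb{R}^n_+$ is a nonempty polyhedron that is *recessive*, meaning that $K+\mathbb{R}^n_+=K$. Its *blocker* is the polyhedron

$$K^*=\{v\in\mathbb{R}^n_+ :\ v^{\mathsf T}x\ge1 \text{ for all } x\in K\}.$$

Let $V$ be the set of vertices of $K^*$. This is a finite, possibly empty, set of non-zero vectors. The only fact about blockers that we need is Fulkerson's description [8]:

$$K=\{x\in\mathbb{R}^n_+ :\ v^{\mathsf T}x\ge 1\text{ for all } v\in V\}. \tag{2}$$

For $c\in\mathbb{R}^n_+$, put

$$\mathcal{L}(K,c)=\min_{x\in K}\sum_i c_ix_i,\qquad \mathcal{E}(K,c)=\min_{x\in K}\sum_i c_ix_i^2 .$$

The second quantity is the *energy* of $K$. When $V$ consists of the incidence vectors of the minimal cuts separating two nodes of a graph, these are the distance and the effective resistance between the nodes.

## 3 The lower bound on the expected minimum

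The *survival function* of a random vector $W\in\mathbb{R}^n_+$ is $x\mapsto\mathsf{P}(W\ge x)$, where $x\in\mathbb{R}^n_+$ and vectors are compared coordinatewise. The following is Theorem 7 of [11].

**Theorem 1 (Lovász)** *Let $K\subseteq\mathbb{R}^n_+$ be a nonempty recessive polyhedron such that all entries of all vertices of $K^*$ lie in $\{0\}\cup[1,\infty)$. Let $W\in\mathbb{R}^n_+$ be a random vector with a log-concave survival function, and let $w=\mathsf{E}(W)$. Then*

$$\mathsf{E}(\mathcal{L}(K,W))\ \ge\ \mathcal{E}(K,w).$$

We prove it in section 5, after one lemma.

## 4 A lemma on level sets

For a random vector $X\in\mathbb{R}^n_+$ and a probability vector $p$ (that is, $p\ge0$ and $\sum_i p_i=1$), write

$$T(p)=\max\{t:\ tp\le X\}=\min_{i:\ p_i>0}\frac{X_i}{p_i}.$$

In particular, $T(e_i)=X_i$ for the $i$-th unit vector $e_i$.

**Lemma 2** *Suppose that the survival function $S$ of $X$ is log-concave, and that $\sup_{t>0}t^2\,\mathsf{P}(X_i\ge t)=1$ for every $i$. Then for every probability vector $p$,*

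$$\mathsf{E}(T(p))\ \ge\ \sum_i p_i\,\mathsf{E}(X_i).$$

**Proof.** The function $f(x)=(x_1+\dots+x_n)^2S(x)$ is a product of log-concave functions on $\mathbb{R}^n_+$, so the set $\{f>u\}$ is convex for every $u>0$. Hence for every probability vector $q$, the set

$$I_u(q)=\{r>0:\ f(q/r)>u\}$$

is an interval, which is bounded since $S\le1$. We have $\mathsf{P}(T(q)\ge t)=S(tq)=f(tq)/t^2$, and so

$$\mathsf{E}(T(q))=\int_0^\infty f(tq)\,\frac{dt}{t^2}=\int_0^\infty f(q/r)\,dr=\int_0^\infty |I_u(q)|\,du,$$

where $|I|$ is the length of $I$. Thus it suffices to show that for every $u>0$,

$$|I_u(p)|\ \ge\ \sum_i p_i\,|I_u(e_i)|. \tag{3}$$

By hypothesis, $f$ has supremum 1 on each axis. So for $u\ge1$ all the $I_u(e_i)$ are empty, and (3) holds. For $u<1$ none of them is empty. Choose any $r_i\in I_u(e_i)$, and let $r=\sum_i p_ir_i$. Then

$$\frac pr=\sum_i\frac{p_ir_i}{r}\cdot\frac{e_i}{r_i}$$

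is a convex combination of points of $\{f>u\}$, whence $r\in I_u(p)$. So $I_u(p)$ contains the interval $\sum_i p_iI_u(e_i)$, whose length is the right hand side of (3). □

## 5 Proof of Theorem 1

We use only that $K$ has the form (2), where $V$ is a finite set of non-zero vectors with entries in $\{0\}\cup[1,\infty)$. We may assume that no $W_i$ is almost surely 0. Indeed, in that case setting $x_i=1$ costs nothing in either minimum and satisfies all constraints involving $x_i$, so we can delete this variable and these constraints.

Define

$$\sigma_i=\sup_{t>0}\ t\sqrt{\mathsf{P}(W_i\ge t)}\ >0.$$

Both $\sigma_i$ and $w_i$ are finite: if $\mathsf{P}(W_i\ge t_0)\le1/2$, then log-concavity gives $\mathsf{P}(W_i\ge t)\le2^{-t/t_0}$ for $t\ge t_0$. The variables $X_i=W_i/\sigma_i$ satisfy the hypotheses of Lemma 2.

Choose weights $y_v\ge0$ $(v\in V)$ maximizing $2\sum_v y_v-\sum_i\sigma_ia_i^2$, where the vector $a\ge 0$ is determined from the weights by

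$$\sigma_ia_i=\sum_v y_vv_i. \tag{4}$$

The maximum is attained: the vectors $v$ are nonnegative and non-zero, so the subtracted term grows quadratically in $\sum_v y_v$. The partial derivative with respect to $y_v$ is $2(1-v^{\mathsf T}a)$. Hence $v^{\mathsf T}a\ge1$ for all $v\in V$, with equality if $y_v>0$. In particular, $a\in K$.

From now on, $v$ ranges over the vectors with $y_v>0$. For each of them, $(v_1a_1,\dots,v_na_n)$ is a probability vector, and we set $T_v=T(v_1a_1,\dots,v_na_n)$. We claim that

$$\sum_v y_vv_i\,T_v\ \le\ W_i\qquad\text{for every } i. \tag{5}$$

If $a_i=0$, then the left hand side is 0 by (4). If $a_i>0$, then every non-zero term has $v_i\ge1$, and therefore $T_v\le X_i/(v_ia_i)\le X_i/a_i$. By (4), the sum is at most $\sigma_iX_i=W_i$, as claimed.

By (5), every $x\in K$ satisfies

$$W^{\mathsf T}x\ \ge\ \sum_v y_vT_v\,v^{\mathsf T}x\ \ge\ \sum_v y_vT_v .$$

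Minimizing over $x$, taking expectations, and applying Lemma 2 and then (4), we obtain

$$\mathsf{E}(\mathcal{L}(K,W))\ \ge\ \sum_v y_v\sum_i v_ia_i\frac{w_i}{\sigma_i}\ =\ \sum_i w_ia_i^2\ \ge\ \mathcal{E}(K,w). \tag{6}$$

□

## 6 Concluding remarks

Inequality (1) is now a corollary. It is the case $K=\{x\ge0:\ \sum_i x_i\ge1\}$ of Theorem 1.

Under the hypotheses of Theorem 1, and with all $\sigma_i>0$, the bound $\sum_i w_ia_i^2$ in (6) can be strictly larger than the energy. The vector $a$ is the minimizer for $\mathcal{E}(K,\sigma)$, since

$$\sum_i\sigma_ia_i(x_i-a_i)=\sum_v y_v(v^{\mathsf T}x-1)\ge0\qquad\text{for all } x\in K.$$

In electrical terms, we compute the current using the resistances $\sigma_i$, and measure its energy using the resistances $w_i$. For example, take two parallel edges, one of length 1 and one of exponential length with mean 1. Then $\sigma=(1,2/e)$ and $a=(2,e)/(2+e)$. The bound is $(4+e^2)/(2+e)^2>0.51$, while the resistance is $1/2$.

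Finally, in Theorem 1 the log-concavity of the survival function $S$ can be weakened to the convexity of $S^{-1/2}:\mathbb{R}^n_+\to[1,\infty]$. This is the condition in Bobkov's extension [3] of the Busemann–Ball theorem, and our proof needs only two changes. The set $\{f>u\}$ is convex because it is defined by $\sqrt u\,S(x)^{-1/2}<\sum_i x_i$. The numbers $\sigma_i$ and $w_i$ are finite because the convex function $\mathsf{P}(W_i\ge t)^{-1/2}$ tends to infinity, and so grows at least linearly.
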